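# On the Divergence of Union Bounds for Linear Programming Decoding of Random HDPC and LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the union bound of Linear Programming (LP) decoding, or one of its tree-based improvements, can certify reliable decoding of long codes at a finite Signal-to-Noise Ratio (SNR) on the Gaussian channel. For two standard ensembles the answer is negative. We consider all bounds that cover the error event by pieces of pairwise error events, each piece being determined by at most $d$ linear functions of the received vector. For a random $(j,k)$-regular matrix of length $n$, with $3\le j<k$, and any fixed SNR, all such bounds with $d\le cn$ exceed $e^{cn}$ with high probability. Here $c>0$ depends on the degrees and the SNR. For a uniformly random matrix of fixed design rate in $(0,1)$, the same holds for $d\le cn/\ln n$ and SNR between $1$ and $cn$. We also show that the fundamental cone of an expanding regular matrix has exponentially many separated generators of sublinear pseudo-weight.

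## I. Introduction

The LP decoder [1] fails when the received vector has a non-positive inner product with some generator of the *fundamental cone* [2], [3]. Adding the probabilities of these pairwise error events gives the LP Union Bound (LP-UB). Lifshitz and Be'ery [4] enumerated the generators of short High-Density Parity-Check (HDPC) codes and found that this sum can be far above one.

Gidon and Be'ery [5] traced the looseness to small angles between generators. Their Improved LP Union Bound (ILP-UB) subtracts overlaps along a spanning tree, by Hunter's inequality [6]. They suggested the third-order cherry tree bound [7] as the next step.

Under Maximum-Likelihood (ML) decoding, the union bound has a threshold for every code family of linear minimum distance: above some SNR it vanishes as the length grows. The LP decoder also has a threshold for regular Low-Density Parity-Check (LDPC) codes of logarithmic girth [8], [9], although the minimum pseudo-weight is sublinear [2]. It is therefore natural to ask what order of correction gives the LP union bound a threshold. Earlier spectrum results do not decide this. The construction in [2] gives one light vector per variable node, and the growth rates in [10] concern graph covers of a fixed degree.

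In this paper, we show that for random regular LDPC codes no correction of bounded order along a tree or cherry tree is enough. Within a much larger class of covering bounds, the order must be linear in the length, and order $n$ is already exact. Restricting the bound to a sphere or a cone, as in the tangential-sphere bound [11], does not help. For uniformly random HDPC matrices, covering bounds of order up to $cn/\ln n$ need an SNR at least linear in $n$, whereas the decoder succeeds at a logarithmic SNR.

Sec. II defines the bounds and collects facts on expanding graphs. Sec. III counts light generators and treats the ILP-UB. Sec. IV gives a criterion for the failure of all covering bounds, and Sec. V verifies it for both ensembles. Secs. VI and VII discuss and summarize the results.

## II. Preliminaries and Definitions

### A. LP Decoding and Union Bounds

Let $H$ be a binary $m\times n$ parity-check matrix. Its fundamental cone $\mathcal K$ consists of all $\omega\in\mathbb R_+^n$ such that, in every check, each entry is at most the sum of the others. The *generators* are the extreme rays of $\mathcal K$, and we scale them freely. The pseudo-weight is $w_p(\omega)=\|\omega\|_1^2/\|\omega\|_2^2$.

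By symmetry [1], we may take the received vector to be $y=\mathbf 1+\sigma z$, where $z$ is standard Gaussian. We write $P_\sigma$ for its law and call $\sigma^{-2}$ the SNR. The pairwise error event of a generator $g$ is $E_g=\{y:\langle g,y\rangle\le0\}$, and the error event is $\mathcal E=\bigcup_gE_g$.

Let $Q$ be the Gaussian tail function, let $r_g=\sqrt{w_p(g)}$, and put $Q_g=Q(r_g/\sigma)=P_\sigma(E_g)$. Then $\text{LP-UB}=\sum_gQ_g$. The bound of [5] is

$$
\text{ILP-UB}=\sum_gQ_g+\min_{\mathcal T}\sum_{gh\in\mathcal T}\min\Big\{\frac{\theta_{gh}}{2\pi}e^{-r_{gh}^2/2\sigma^2}-Q\Big(\frac{r_{gh}}\sigma\Big),\,-Q_gQ_h\Big\}.\tag{1}
$$

Here $\mathcal T$ ranges over spanning trees on the generators, $\theta_{gh}$ is the angle between $g$ and $h$, and $r_{gh}=\max(r_g,r_h)$.

**Definition 1.** A *cover of order $d$* is a countable family of Borel sets $A_l$ with union $\mathcal E$ such that, for each $l$:

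- $A_l\subseteq E_g$ for some generator $g$;
- membership of $y$ in $A_l$ depends only on the projection of $y$ onto a subspace $V_l$ of dimension at most $d$.

We let $B_d(H,\sigma)$ be the infimum of $\sum_lP_\sigma(A_l)$ over all covers of order $d$.

**Example 2.** Order the generators, and remove from each $E_g$ the events of at most $d-1$ earlier generators. The result is a cover of order $d$. The case $d=1$ gives the LP-UB, $d=2$ includes Hunter's bound with exact intersection probabilities, and $d=3$ includes all cherry tree bounds. The ILP-UB replaces the intersection probabilities by lower estimates [5], so

$$P_\sigma(\mathcal E)=B_n\le\dots\le B_3\le B_2\le\text{ILP-UB}\le\text{LP-UB}.$$

The equality follows by removing all earlier events.

Throughout, $n$ is large, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $n$ and may change between occurrences. We write $e_l$ for a coordinate vector and $x_\pm=\max(\pm x,0)$. The standard concentration, symmetrization and contraction inequalities that we use are in [12].

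### B. Expanding Tanner Graphs

Fix $3\le j<k$. A $(j,k)$-regular matrix has column weight $j$ and row weight $k$, so $m=jn/k$. Let $N(U)$ be the set of checks adjacent to a set $U$ of variables, and put

$$\beta=\frac{2\ln(j-1)}{\ln((j-1)(k-1))}<1.$$

**Definition 3.** A $(j,k)$-regular matrix is *expanding* if $|N(U)|\ge0.6j|U|$ whenever $|U|\le\alpha_0n$, and its second singular value satisfies $\lambda^2\le jk-1$.

We fix $\alpha_0>0$ so that a uniformly random regular matrix is w.h.p. expanding. This is possible for two reasons. Small linear-size sets w.h.p. expand by any fixed factor below $j-1$ [13, Ch. 8]. Also, w.h.p. $\lambda\le\sqrt{j-1}+\sqrt{k-1}+o(1)$ [14, Thm. 4].

Let $M_\omega(s)$ be the sum of the $s$ largest entries of $\omega$, and define

$$W_s(z)=\sup_{\omega\in\mathcal K\setminus\{0\}}\ \max_{|U|\le s}\ \frac{\sum_{l\in U}\omega_l|z_l|}{\|\omega\|_1}.$$

The next lemma is auxiliary. Part (a) adapts a sorting argument from sparse recovery [15], and part (c) is the conic form of an observation in [16].

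**Lemma 4.** There are $\alpha,\gamma>0$ and a non-decreasing function $\phi$ with $\phi(0+)=0$, depending only on $j,k$, such that every expanding $H$ has the following properties.

(a) Every $\omega\in\mathcal K$ satisfies $M_\omega(s)\le C(s/n)^\gamma\|\omega\|_1$ and has at least $\alpha n$ entries of size at least $\|\omega\|_1/(2n)$.

(b) $\mathbb EW_s\le\phi(s/n)$, and $\Pr\{W_n>\phi(1)+1\}\le e^{-cn^\gamma}$.

(c) Every generator has at most $m+1$ non-zero entries.

*Proof.* (a) Sort the variables by decreasing value, and let $U_s$ consist of the first $s$. Give each edge the value of its variable. In each check, call the edge to the earliest variable *leading*. For $s\le\alpha_0n$, the set $U_s$ carries $|N(U_s)|\ge0.6js$ leading edges.

Suppose $r=10ks\le\alpha_0n$. By summation by parts, the leading edges at $U_s$ have total value at least $0.6jM_\omega(s)$, and the non-leading edges at $U_r$ have total value at most $0.4jM_\omega(r)$. The checks in $N(U_s)$ have at most $jks$ edges, and those ending outside $U_r$ have value at most $M_\omega(r)/r$. Adding the cone inequalities of the leading edges of these checks gives

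$$0.6jM_\omega(s)\le0.4jM_\omega(r)+0.1jM_\omega(r).$$

Iteration proves the first claim, with $\gamma=\ln(6/5)/\ln(10k)$. The second follows because entries below $\|\omega\|_1/(2n)$ carry at most half the mass.

(b) Let $\nu(x)$ be the fraction of indices with $|z_l|>x$. By (a),
$$W_s\le C\int_0^\infty\min(s/n,\nu(x))^\gamma\,dx.$$
Jensen's inequality gives the first claim with $\phi(a)=C\int_0^\infty\min(a,2Q(x))^\gamma dx$. By (a) with $s=1$, we have $\|\omega\|_2\le Cn^{-\gamma/2}\|\omega\|_1$ on $\mathcal K$. Thus $W_n$ is $Cn^{-\gamma/2}$-Lipschitz, and Gaussian concentration gives the second claim.

(c) If two inequalities of one check are tight, all other entries in that check vanish. The two equations then coincide on the support, up to sign. Each check therefore contributes rank at most one on the support. An extreme ray with support size $s$ requires rank $s-1$. ∎

Call $y$ *tame* for $H$ if
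$$\tfrac12\|\omega\|_1\le\langle\omega,y\rangle\le\tfrac32\|\omega\|_1\quad\text{for all }\omega\in\mathcal K.$$
Put $\sigma_0=1/(2\phi(1)+2)\le1/2$. For expanding $H$ and $\sigma\le\sigma_0$, Lemma 4(b) gives

$$P_\sigma(\mathcal E)\le P_\sigma\{y\text{ is not tame}\}\le e^{-cn^\gamma}.\tag{2}$$

## III. Generator Density at Low Pseudo-Weight

In this section, we show that exponentially many generators meet the bound $w_p=O(n^\beta)$ of [2]. The reason is that a light vector survives random shortening of the code, while any particular generator almost never does.

**Theorem 5.** Let $H$ be an expanding $(j,k)$-regular matrix. Then $\mathcal K$ has at least $e^{cn}$ generators of pseudo-weight at most $Cn^\beta$ whose pairwise angles are at least $1/(2n)$. Moreover, for every $\sigma>0$,

$$\text{LP-UB}\ge\text{ILP-UB}\ge\exp\big(cn-Cn^\beta/\sigma^2\big).$$

The constants depend only on $j,k$.

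*Proof.* We truncate the canonical completion of [2]. Let $\ell(v)$ be half the distance from variable $1$ to variable $v$ in the Tanner graph. The ball $\{v:\ell(v)\le L\}$ has at most $2((j-1)(k-1))^L$ elements. Take the largest $L$ for which this number is at most $\alpha n/2$, and put $\omega_v=(k-1)^{-\min(\ell(v),L)}$. Values within a check differ by a factor of at most $k-1$. Hence

$$\omega\in\mathcal K,\qquad\omega_1=1,\qquad\|\omega\|_1\le C(j-1)^L+n(k-1)^{-L}\le C_1n^{\beta/2}.\tag{3}$$

Mark each variable outside the ball independently with probability $1/2$. Let $X$ be the set of marked variables that share no check with another marked variable. The vector $\omega$ is constant on every check meeting $X$, and such a check contains only one element of $X$. So $\omega$ remains in $\mathcal K$ when set to zero on $X$.

Decompose the resulting vector into generators. All of them vanish on $X$, and one of them, $h$, has $\|h\|_1\le C_1n^{\beta/2}h_1$. In particular, $w_p(h)\le C_1^2n^\beta$.

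Among generators of pseudo-weight at most $C_1^2n^\beta$, fix a maximal family $\mathcal F$ with pairwise angles at least $1/(2n)$. Some $g\in\mathcal F$ has $\theta_{gh}<1/(2n)$. The set $S_g=\{v:g_v\ge\|g\|_1/(2n)\}$ must then avoid $X$, since $h_v=0$ implies $\sin\theta_{gh}\ge g_v/\|g\|_2$.

Now fix any $g$. At least $\alpha n/2$ elements of $S_g$ lie outside the ball. Membership of a variable in $X$ depends on at most $jk$ nearby marks. We can therefore greedily select $\alpha n/(2j^2k^2)$ of these elements that belong to $X$ independently, each with probability at least $2^{-jk}$. Thus $\Pr\{S_g\cap X=\emptyset\}\le e^{-cn}$. Since this event always occurs for some $g\in\mathcal F$, we get $|\mathcal F|\ge e^{cn}$.

For the second claim, root the tree in (1), and combine the term of each edge with the term $Q_h$ of its child $h$. We have $e^{-x^2/2}\ge2Q(x)$ for $x\ge0$, together with $Q(r_{gh}/\sigma)\le Q_h$, $Q_g\le1/2$ and $\theta_{gh}\le\pi/2$. The combined term is therefore at least $\theta_{gh}Q_h/\pi$.

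The open balls of angular radius $1/(4n)$ around members of $\mathcal F$ are disjoint, and at most one contains the root. From every other center, follow the tree towards the root until it leaves the ball. These edges have total angle at least $1/(4n)$, and their children lie in the ball. The function $r_h=\langle\mathbf 1,h\rangle/\|h\|_2$ is $\sqrt n$-Lipschitz in the angle, so the children have $r_h\le Cn^{\beta/2}$. Consequently

$$\text{ILP-UB}\ge\frac{|\mathcal F|-1}{4\pi n}\,Q\big(Cn^{\beta/2}/\sigma\big).$$

The estimate $Q(x)\ge ce^{-x^2}$ finishes the proof. ∎

## IV. The Problem of Covering the LP Error Event

Counting generators does not settle even the exact Hunter bound. The difference $E_h\setminus E_g$ can be exponentially less likely than $E_h$ although $g$ and $h$ are well separated.

In this section, we compare the channel with a quieter one that is shifted towards the decision boundary. If the generators causing errors there are strongly correlated with the noise, then every cover of low order is expensive.

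**Lemma 6.** Let $0<\tau\le\sigma/2$, $\rho\ge0$, $b\in\mathbb R^n$ and $Y=\mathbf 1+b+\tau z$. Assign a fixed unit vector $v_g$ to each generator. Suppose that, with probability at least $p$, both of the following hold:

- $Y\in\mathcal E$;
- $|\langle v_g,z\rangle|\ge\rho$ for every $g$ with $Y\in E_g$.

Then

$$B_d(H,\sigma)\ge p\,(\tau/\sigma)^{d+1}\exp\big(\rho^2/4-\|b\|_2^2/\sigma^2\big).$$

*Proof.* Given a piece $A_l\subseteq E_g$ of a cover, put
$$A_l'=A_l\cap\{y:|\langle v_g,y-\mathbf 1-b\rangle|\ge\tau\rho\}.$$
By hypothesis, $\sum_l\Pr\{Y\in A_l'\}\ge p$.

Let $\Pi$ be the projection onto $V_l+\mathbb Rv_g$, whose dimension $d'$ is at most $d+1$. Membership in $A_l'$ depends only on $\xi=\Pi(y-\mathbf 1-b)/\tau$, and $\|\xi\|_2\ge\rho$ on $A_l'$. The density of $\Pi y$ under $P_\sigma$, divided by the density of $\Pi Y$, is

$$
\Big(\frac\tau\sigma\Big)^{d'}\exp\Big(\frac{\|\xi\|_2^2}2-\frac{\|\tau\xi+\Pi b\|_2^2}{2\sigma^2}\Big)\ge\Big(\frac\tau\sigma\Big)^{d'}\exp\Big(\frac{\|\xi\|_2^2}4-\frac{\|b\|_2^2}{\sigma^2}\Big).\tag{4}
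$$

Integrate over $A_l'$ and sum over $l$. ∎

## V. Divergence of Improved LP Union Bounds

### A. HDPC Codes

**Theorem 7.** Fix $0<R<1$, and let $H$ be uniform among binary matrices with $m=\lfloor(1-R)n\rfloor$ rows and $n$ columns. There is $c=c(R)>0$ such that, w.h.p.,

$$B_d(H,\sigma)\ge e^{cn}\qquad\text{for all }d\le cn/\ln n\text{ and }1\le\sigma^{-2}\le cn.$$

*Proof.* Let $S$ be the sign matrix with entries $2H_{al}-1$, $l\ge2$. Let $S_1$ consist of its $m_1$ rows with $H_{a1}=1$. W.h.p., $m_1\ge m/3$ and $\|S_1\|\le C\sqrt n$ [12].

*Step 1: light vectors are spread.* We claim that, w.h.p., every $x\in\mathbb R^{n-1}$ satisfies

$$\|x\|_2\le C\Big(\frac{\|x\|_1}{\sqrt n}+\max_a\,((S_1x)_a)_-\Big).\tag{5}$$

We use the small-ball method [17]. Let $\mathcal X=\{x:\|x\|_2=1,\ \|x\|_1\le\varepsilon\sqrt n\}$ and $\psi(u)=\min(u_-,1)$. For a random sign vector $s$ and $x\in\mathcal X$, the variable $\langle s,x\rangle$ is symmetric, with second moment $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\mathbb E\psi(\langle s,x\rangle)\ge3/64$.

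By symmetrization and contraction,

$$\mathbb E\sup_{x\in\mathcal X}\Big|\frac1{m_1}\sum_a\psi((S_1x)_a)-\mathbb E\psi(\langle s,x\rangle)\Big|\le\frac4{\sqrt{m_1}}\,\mathbb E\sup_{x\in\mathcal X}|\langle\zeta,x\rangle|,$$

where each $\zeta_l$ is a normalized sum of signs, so $\mathbb E\zeta_l^4\le3$. Splitting the coordinates at $|\zeta_l|=\varepsilon^{-1/2}$ bounds the last expectation by $\sqrt{\varepsilon n}+\sqrt{3\varepsilon n}$.

Choose $\varepsilon$ so that the right-hand side is at most $1/64$. By bounded differences, the supremum on the left is w.h.p. at most $2/64$. Every $x\in\mathcal X$ then has a row with $(S_1x)_a\le-1/64$, which proves (5).

If $(1,x)\in\mathcal K$, the inequalities for variable $1$ read $S_1x\ge(2-\|x\|_1)\mathbf 1$. Hence

$$\|x\|_2\le C\big(n^{-1/2}+(\|x\|_1-2)_+\big),\qquad\|x\|_1\ge2-C_2n^{-1/2}.\tag{6}$$

The first inequality follows from (5). For the second, if $\|x\|_1<2$, then $\sqrt{m_1}(2-\|x\|_1)\le\|S_1x\|_2\le C$.

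*Step 2: a light vector avoids large noise.* Define $a_0$ by $Q(a_0)=R/2$, and let $J=\{l\ge2:z_l\le a_0\}$. W.h.p., $|J|\ge(1-2R/3)n$. We claim that w.h.p. there is $x^*\ge0$, supported on $J$, with $\|x^*\|_1=2$ and $Sx^*\ge0$.

The argument is Cover's [18]. If no such vector exists, the minimax theorem and a small perturbation give $q>0$ with $S_J^Tq<0$. The $m$-dimensional subspace $\{(q,-S_J^Tq):q\in\mathbb R^m\}$ of $\mathbb R^N$, where $N=m+|J|$, then meets the open positive orthant.

The law of this subspace is invariant under coordinate sign changes. By Schläfli's bound, it meets at most $2\sum_{l<m}\binom{N-1}l$ of the $2^N$ open orthants. This fraction is exponentially small, because $m/N$ is at most a constant below $1/2$. The claim follows.

By (5), $\|x^*\|_2\le C/\sqrt n$. Every check receives mass at least $1$ from $x^*$, and each entry of $x^*$ is at most $1/2$. So $(1,x^*)\in\mathcal K$.

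Choose $x^*$ as a function of $(H,J)$. Given $(H,J)$, the $z_l$ with $l\in J$ are independent, with bounded variance and a common mean $-\mu<0$. By Chebyshev's inequality, w.h.p. $\langle x^*,z\rangle\le-3\mu/2$.

*Step 3: application of Lemma 6.* Put $\tau=4C_2/(\mu\sqrt n)$ and $b=-(3-\mu\tau)e_1$. Then

$$\langle(1,x),Y\rangle=\|x\|_1-2+\tau\big(\mu+z_1+\langle x,z\rangle\big).\tag{7}$$

W.h.p. over $H$, the following event has probability at least a constant $p>0$ over $z$: the conclusions of Step 2 hold, $|z_1|\le\mu/2$, and $Y_l>0$ for all $l\ge2$.

On this event, (7) with $x=x^*$ shows that $Y\in\mathcal E$. Any generator $g$ with $Y\in E_g$ has $g_1>0$, so we may write $g=(1,x)$. By (6) and (7),

$$-\langle x,z\rangle\ge\frac\mu4+\frac{(\|x\|_1-2)_+}\tau\ge c\sqrt n\,\|x\|_2.$$

Take $v_g=(0,x)/\|x\|_2$, and choose $v_g$ arbitrarily where this is undefined. For $2\tau\le\sigma\le1$, Lemma 6 gives $B_d\ge p\,\tau^{d+1}\exp(cn-9/\sigma^2)$. The theorem follows after decreasing $c$. ∎

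### B. LDPC Codes

For a $(j,k)$-regular matrix, define

$$t(H,y)=\min\{\langle\omega,y\rangle:\omega\in\mathcal K,\ \omega_1=1,\ \|\omega\|_1\le n\},\qquad T(H)=t(H,\mathbf 1).$$

Let $\omega(H,y)$ be a minimizing vertex, with ties broken by a fixed rule.

Suppose that $H$ is expanding, so $1\le T\le C_1n^{\beta/2}$ by (3). For tame $y$,

$$T/2\le t(H,y)\le3T/2,\qquad T\le\|\omega(H,y)\|_1\le3T<n.\tag{8}$$

The last constraint is then inactive, and $\omega(H,y)$ is a generator. In all cases $|t(H,y)|\le n\|y\|_\infty$. By (2), non-tame vectors therefore contribute only $o(1)$ to $\mathbb E\,|t(H,\mathbf 1+\tau z)|/T$ when $\tau\le\sigma_0$.

We view the Tanner graph as a matching between $jn$ variable sockets and $jn$ check sockets, with no double edges. A uniform such matching gives a uniform regular matrix. For $w\in\mathbb R^n$, let $w^H$ assign to each check socket the value of its variable. Call a vector on the check sockets *admissible* if it is non-negative and satisfies the cone inequalities at each check.

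The next lemma is a form of the dual witness of [19].

**Lemma 8.** If $H$ is expanding and $y$ is tame, there is a vector $f$ on the check sockets with the following properties. Its norm satisfies $\|f\|_1\le3n$. Its entries at the sockets attached to any variable $l\ne1$ sum to $y_l$. For every $w$ with $w_1=1$ and every admissible $x$,

$$t(H,y)\le\langle w,y\rangle+\sum_a|f_a|\,|x_a-w^H_a|.\tag{9}$$

*Proof.* The vector $y-te_1$ lies in the dual cone of $\mathcal K$. By Farkas' lemma, there is $f$ such that $\langle f,x\rangle\ge0$ for all admissible $x$, and $\langle f,w^H\rangle=\langle w,y-te_1\rangle$ for all $w$. This gives the statement about sums, and also (9).

Any two distinct sockets of one check satisfy $f_a+f_{a'}\ge0$. So if an entry equals $-u<0$, all the others in its check are at least $u$, and the check's sum is at least $(k-2)u\ge2u$. Hence $\|f\|_1\le2\sum_af_a\le2\langle\mathbf 1,y\rangle\le3n$. ∎

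The main step is to show that any fixed amount of noise lowers $t$ by a constant factor. We rewire a nearly unused variable so that all its checks carry substantial mass. Whether the minimizer uses that variable then depends on the noise.

**Lemma 9.** Fix $0<\tau\le\sigma_0$, and let $H$ be a uniformly random $(j,k)$-regular matrix. There is $\delta>0$ such that, w.h.p.,

$$\Gamma(H):=1-\frac{\mathbb E_z\,t(H,\mathbf 1+\tau z)}{T(H)}\ge\delta.$$

*Proof.* Since $t$ is concave in $y$, we have $\Gamma\ge0$.

Choose a variable $i$ and variable sockets $s_1,\dots,s_j$ independently and uniformly, and call this choice $\pi$. Let $I$ consist of $i$ and the owners of the $s_l$. For each $l$, exchange the partner of $s_l$ with that of the $l$-th socket of $i$. Call the result $H'$.

If $|I|<j+1$ or a double edge appears, call the switching *invalid* and put $H'=H$ instead. For every $H$, this has probability $O(1/n)$. For fixed $\pi$, the map $H\mapsto H'$ is an involution. Thus $(H,H')$ is exchangeable, and $H'$ is uniform and independent of $\pi$.

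Let $D$ be the set of check sockets attached to $I$. It is the same in $H$ and $H'$, and the two matchings agree outside it. For a witness $f$ from Lemma 8, put $F=\sum_{a\in D}|f_a|$. If the matrix and vector defining $f$ are independent of $\pi$, then, conditionally on them,

$$\mathbb EF\le3(j+1).\tag{10}$$

*Step 1: stability.* Let $y$ be $\mathbf 1$ or $\mathbf 1+\tau z$. W.h.p., both matrices are expanding, $y$ is tame for both, and the witness for $(H,y)$ has $F\le\ln n$. Apply (9) with $w=\omega(H',y)$ and $x=w^{H'}$. By Lemma 4(a),

$$t(H,y)\le t(H',y)+F\|w\|_\infty\le(1+o(1))\,t(H',y).$$

Exchangeability gives the reverse inequality. By (8), the ratios $t/T$ are bounded on tame vectors, and the other vectors contribute $o(1)$ to their means. Hence, in probability,

$$T(H')/T(H)\to1,\qquad\Gamma(H')-\Gamma(H)\to0.\tag{11}$$

*Step 2: local sensitivity.* Let $y^0=\mathbf 1+\frac\tau2z$. Form $y^1$ and $y^2$ by two independent resamplings of the coordinates in $I$. Each $y^r$, taken alone, is independent of $(H,\pi)$.

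For $r=1,2$, put $\omega^r=\omega(H',y^r)$, and define

$$\Delta=\langle y^1-y^2,\omega^2-\omega^1\rangle=\big[\langle\omega^2,y^1\rangle-t(H',y^1)\big]+\big[\langle\omega^1,y^2\rangle-t(H',y^2)\big].$$

Both brackets are non-negative. Let $h_l=-\mathbb E_z[z_l\,\omega_l(H',y^0)]$. Expanding the inner product gives $\mathbb E[\Delta\mid H',\pi]=\tau\sum_{l\in I}h_l$. The same identity for one resampled coordinate shows that each $h_l\ge0$.

We also have
$$t(H',\mathbf 1+\tau z)\le t(H',y^0)+\tfrac\tau2\langle\omega(H',y^0),z\rangle,$$
and $\mathbb E_zt(H',y^0)\le T(H')$ by concavity. So $\frac\tau2\sum_lh_l\le\Gamma(H')T(H')$. Since $\Pr\{l\in I\}\le(j+1)/n$,

$$\mathbb E\big[n\Delta/T(H')\mid H'\big]\le2(j+1)\,\Gamma(H').\tag{12}$$

*Step 3: favorable switchings.* Fix an expanding $H$ and a tame $y^0$, and let $u^0=n\,\omega(H,y^0)/T(H)$. By Lemma 4 and (8), at least $\alpha n$ entries of $u^0$ are at least $1/2$, and at least $n-m-1$ entries vanish.

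Let $L\ge2$ be a constant to be chosen later, and let $r_0$ be a positive integer. One of the intervals $[L^{-r-1}/2,L^{-r}/2)$, $0\le r<r_0$, contains at most $n/r_0$ entries. Write the first such interval as $[\eta,\varepsilon)$. Then $\eta=\varepsilon/L$ and $\varepsilon\ge\varepsilon_0:=L^{-r_0}/2$.

Put $U=\{l:u^0_l\ge\varepsilon\}$ and $Z=\{l:u^0_l<\eta\}$. If check $a$ has $d_a$ neighbors in $U$, the spectral gap gives

$$\sum_ad_a(k-d_a)=jk|U|-\|H\mathbf 1_U\|_2^2\ge|U|(1-|U|/n)\ge cn.$$

So at least $cn/k$ edges join $N(U)$ to variables outside $U$. At most $jn/r_0$ of them miss $Z$. Fix $r_0=r_0(j,k)$ large enough that at least $cn/(2k)$ edges join $N(U)$ to $Z$.

Write $F^0,F^1,F^2$ for the values of $F$ at $(H,y^0),(H',y^1),(H',y^2)$. By the edge count and (10), there are $\kappa,M_0>0$, depending only on $j,k$ and not on $L$, such that the following has probability at least $\kappa$ over $\pi$:

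**(A)** The switching is valid, $I\subseteq Z$, each $s_l$ is attached in $H$ to a check of $N(U)$, and $F^0\le M_0$.

We regard expansion of $H$ and tameness of $y^0$ as part of (A). Given $H,y^0,\pi$ satisfying (A), the following has a constant probability $p_1>0$:

**(B)** For all $l\in I$, we have $y^1_l\in[2M_0+1,2M_0+2]$ and $y^2_l\in[-2,-1]$.

Now set

$$M_1=\frac{12(j+1)}{\kappa p_1},\qquad M_2=M_1+(j+1)(3M_0+2),\qquad L=4(2M_0+5)M_2.$$

The last condition is:

**(C)** $H'$ is expanding, $y^1$ and $y^2$ are tame for it, $T(H')\le2T(H)$, and $F^1,F^2\le M_1$.

*Step 4: favorable switchings are sensitive.* Assume (A), (B) and (C). Multiply the three minimizers and their values by $n/T(H)$, and call the results $u^r$ and $t^r$, $r=0,1,2$. Since $u^0_1\ge1$, variable $1$ is not in $I$. Lemma 8 therefore gives $|y^0_l|\le M_0$ on $I$.

Apply the scaled form of (9) at $(H,y^0)$, with $w=u^1$ and $x=w^{H'}$. As $y^1-y^0\ge M_0+1$ on $I$,

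$$t^0\le\langle u^1,y^0\rangle+M_0\|u^1_I\|_1\le t^1-\|u^1_I\|_1.\tag{13}$$

Next let $0\le\theta\le\varepsilon/2$ and $w=u^0+\theta e_i$. Obtain $x$ from $(u^0)^H$ by adding $\theta$ at the $j$ sockets attached to $i$ in $H'$. These sockets lie in distinct checks. Each now has value at most $\eta+\theta\le\varepsilon$, and its check has another socket of value at least $\varepsilon$. Thus $x$ is admissible.

The vectors $x$ and $w^{H'}$ differ only on $D$, by at most $\eta$ in each entry. Also, $|y^r_l-y^0_l|\le3M_0+2$ on $I$. Applying (9) at $(H',y^r)$ gives

$$t^r\le t^0+\theta y^r_i+M_2\eta,\qquad r=1,2.\tag{14}$$

With $r=1$ and $\theta=0$, (13) and (14) give $\|u^1_I\|_1\le M_2\eta$. With $r=2$ and $\theta=\varepsilon/2$, (14) gives $t^2\le t^0-\varepsilon/2+M_2\eta$. Keeping only the second bracket of $\Delta$, and using $t^1\ge t^0$, we obtain

$$\frac{n\Delta}{T(H)}\ge t^1-\langle u^1,y^1-y^2\rangle-t^2\ge\frac\varepsilon2-(2M_0+5)M_2\eta=\frac\varepsilon4.$$

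In particular, $n\Delta/T(H')\ge\varepsilon_0/8$.

*Step 5: conclusion.* Put $\delta=\kappa p_1\varepsilon_0/(100(j+1))$, and suppose that $\Pr\{\Gamma(H)<\delta\}$ does not tend to zero. Pass to a subsequence on which this probability is bounded below and $\min(\Gamma(H),1)$ converges in law. Choose $\delta'\in(\delta,2\delta)$ that is not an atom of the limit, and let $q=\lim\Pr\{\Gamma(H)\le\delta'\}>0$.

By (11), the event $G=\{\Gamma(H')\le\delta'\}$ differs from $\{\Gamma(H)\le\delta'\}$ with probability $o(1)$. So $G$, (A) and (B) hold together with probability at least $\kappa p_1q-o(1)$.

Apply (10) and Markov's inequality conditionally on $H'$. Within $G$, each requirement $F^r\le M_1$ removes probability at most $\kappa p_1q/4+o(1)$. The other requirements of (C) hold w.h.p. Step 4 and (12) now give

$$\frac{\kappa p_1q}2\cdot\frac{\varepsilon_0}8-o(1)\le\mathbb E\Big[\frac{n\Delta}{T(H')}\mathbf 1_G\Big]\le4(j+1)\delta q+o(1)=\frac{\kappa p_1q\varepsilon_0}{25}+o(1).$$

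This is a contradiction. ∎

**Theorem 10.** Fix $3\le j<k$ and $\sigma>0$, and let $H$ be a uniformly random $(j,k)$-regular matrix. There is $c=c(j,k,\sigma)>0$ such that, w.h.p.,

$$B_d(H,\sigma)\ge e^{cn}\qquad\text{for all }d\le cn.$$

*Proof.* Let $\tau=\min(\sigma/2,\sigma_0)$. By Lemma 9, we may assume that $H$ is expanding and $\Gamma(H)\ge\delta$. By Markov's inequality on the tame event, with probability at least $\delta/2-o(1)$ the vector $\mathbf 1+\tau z$ is tame and

$$t(H,\mathbf 1+\tau z)\le(1-\delta/2)T.$$

Choose $a>0$ with $\phi(2a)\le\delta^2/8$, and let $s=\lceil an\rceil$. Lemma 4(b) gives $\Pr\{W_s>\delta/2\}\le\delta/4$. So the preceding event holds together with $W_s\le\delta/2$ with probability at least $\delta/5$.

Put $b=-(1-\delta/2)Te_1$. On this joint event, $Y=\mathbf 1+b+\tau z$ lies in $\mathcal E$. If $Y\in E_g$, tameness forces $g_1>0$. Scale $g$ so that $g_1=1$, which gives $\|g\|_1\ge T$. Then

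$$\|g\|_1+\tau\langle g,z\rangle\le(1-\delta/2)T\le(1-\delta/2)\|g\|_1.$$

Since $\tau\le1/2$, it follows that $\langle g,z\rangle\le-\delta\|g\|_1$.

Let $\tilde g$ be $g$ with its $s$ largest entries set to zero. The bound on $W_s$ gives $\langle\tilde g,z\rangle\le-\frac\delta2\|g\|_1$, while $\|\tilde g\|_2\le\|g\|_1/\sqrt s$. Lemma 6 therefore applies with $v_g=\tilde g/\|\tilde g\|_2$ (arbitrary if $\tilde g=0$) and $\rho=\delta\sqrt s/2$. It yields

$$B_d(H,\sigma)\ge\frac\delta5\Big(\frac\tau\sigma\Big)^{d+1}\exp\Big(\frac{\delta^2an}{16}-\frac{C_1^2n^\beta}{\sigma^2}\Big).$$

As $\beta<1$, the theorem follows. ∎

The sphere and tangential-sphere bounds [11] apply a union bound only inside a region $\mathcal R$ and add the probability of leaving it. The same argument covers them.

**Corollary 11.** In the setting of Theorem 10, with a smaller $c$, the following holds w.h.p. Let $\mathcal R$ be any ball centered at $\mathbf 1$, or any circular cone with apex $0$ and axis $\mathbf 1$. Then every cover of order at most $cn$ satisfies

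$$P_\sigma(\mathcal R^c)+\sum_lP_\sigma(A_l\cap\mathcal R)\ge\tfrac12.$$

*Proof.* We may assume $P_\sigma(\mathcal R)\ge1/2$. By concentration, $\mathcal R$ then contains all $y$ with $|\langle y-\mathbf 1,\mathbf 1\rangle|\le n^{3/4}$ and $\|y-\mathbf 1\|_2^2\le(1-o(1))\sigma^2n$, for a suitable $o(1)$ independent of $\mathcal R$.

Repeat the proof of Lemma 6 with the choices made in Theorem 10. Add $\mathbf 1$ to each subspace, and add to each $A_l'$ the conditions $|\langle y-\mathbf 1,\mathbf 1\rangle|\le n^{3/4}$ and $\|\xi\|_2^2\le2n$. The vector $Y$ w.h.p. satisfies these for all $l$ at once, so $p$ decreases by only $o(1)$.

On $A_l'$ we have $\|\Pi(y-\mathbf 1)\|_2^2\le(x+o(1))\sigma^2n$, where $x=\|\xi\|_2^2/(4n)\le1/2$. Under $P_\sigma$, the orthogonal component is independent of $\Pi y$. By Cramér's theorem, the conditional probability of $\mathcal R$ is at least

$$\Pr\{\chi_n^2\le(1-x-o(1))n\}\ge e^{-nx^2/2-o(n)}\ge e^{-\|\xi\|_2^2/16-o(n)},$$

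uniformly in $x\in[0,1/2]$. Multiplying (4) by this factor leaves $3\rho^2/16-o(n)$ in the exponent. The sum is therefore still exponentially large. ∎

## VI. Results and Discussion

For random regular LDPC codes at a fixed $\sigma\le\sigma_0$, the error probability tends to zero by (2). Yet the LP-UB, the ILP-UB, Hunter's bound and every cherry tree bound grow exponentially. Since $B_n=P_\sigma(\mathcal E)$, the smallest order at which a cover gives a bound below one is w.h.p. $\Theta(n)$.

Theorem 5 also measures the loss in SNR. To fall below one, the ILP-UB needs $\sigma^{-2}\ge cn^{1-\beta}$. For $(3,6)$-regular codes $\beta\approx0.602$, so this requirement grows by about 4 dB for each tenfold increase in length.

For any matrix, an error requires a non-positive received coordinate. Thus $P_\sigma(\mathcal E)\le nQ(1/\sigma)$, which vanishes at $\sigma^{-2}=2\ln n$. By Theorem 7, covering bounds of bounded order overestimate the SNR needed by random HDPC codes by at least $10\log_{10}(n/\ln n)-O(1)$ dB.

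The constants are small and were not optimized, so the theorems make no numerical claim about short codes. They are consistent with the gains reported in [5], which concern selected subsets of generators. They also do not address signed inclusion–exclusion inequalities that do not arise from a cover.

## VII. Conclusions

We have shown that, for random regular LDPC matrices with $3\le j<k$ and uniformly random HDPC matrices of fixed design rate, the LP union bound has no finite SNR threshold. No correction of bounded order in the sense of Definition 1 gives it one. In particular, the cherry tree refinement suggested in [5] cannot do so. Estimate (2) avoids the obstruction by enlarging the error event, instead of cutting it into subsets of pairwise error events. It remains open whether Theorem 10 holds for every expanding matrix, and whether the factor $\ln n$ in Theorem 7 can be removed.
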